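\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Coneone}{{\rm C}^{1,1}}
\newcommand{\UC}{\mathcal{UC}^2}
\newcommand{\D}{{\rm D}}
\newcommand{\ban}{{\rm b}}
\newcommand{\ball}[2]{{\rm B}\left(#1,#2\right)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\reg}[2]{{\rm reg}(#1,#2)}
\newcommand{\lip}[2]{{\rm lip}(#1,#2)}

\title[The Polyak convexity principle via affine images]
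{The extended Polyak convexity principle via intersections of affine images}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
A theorem of A. Uderzo, which extends the Polyak convexity principle,
gives a quantitative condition under which a $\Coneone$ mapping between
Banach spaces sends small uniformly convex sets to uniformly convex sets.
This note gives a short proof of it, with the same constant. The image of
the set is shown to be an intersection of affine images of that set, so
that the theorem reduces to its linear case. No nonlinear equation has to
be solved, and neither the Lyusternik-Graves theorem nor a variational
principle is used. As a separate complement, the closedness of the image,
which the theorem assumes, is shown to be automatic.
\end{abstract}

\maketitle

\section{Introduction}

Convexity survives affine mappings and intersections, and the quickest way
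to recognize a convex set is often to build it by these two operations.
Nonlinear mappings usually destroy it. Nevertheless, B.T. Polyak
\cite{Poly01} discovered that a $\Coneone$ mapping between Hilbert spaces
sends small balls around a regular point to convex sets. The result was
carried over to balls of suitable Banach spaces in \cite{BBPP12,Uder13}.
A. Uderzo then proved it for sets with a modulus of convexity of power
type $2$, and showed that the image is a set of the same kind
\cite[Theorem 3.2]{Uder17} (see also \cite{Uder14}). Strongly convex sets
in Hilbert spaces were treated by G.E. Ivanov \cite{Ivan20}, for mappings
with a covering property.

The proofs in \cite{BBPP12,Poly01,Uder13,Uder14,Uder17} share one scheme,
whose most concise version appears to be that of \cite{BBPP12}. Given two
points $x_1,x_2$ of a set $S$, one solves the equation
$f(x)=\frac12(f(x_1)+f(x_2))$ so close to $\frac12(x_1+x_2)$ that the
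solution lies in $S$, and then passes from midpoint convexity to
convexity. The burden of this argument is carried by a nonlinear existence
theorem, the quantitative Lyusternik-Graves theorem or a variant of it,
which in turn rests on a convergent iteration or on the Ekeland principle.

The purpose of this note is to show that this tool can be left out.
Under the hypotheses of Uderzo's theorem, there is $\tau\in(0,1)$ such that
\begin{equation}\label{eq:formula}
  f(S)=\bigcap_{x\in S}\Bigl[f(x)+\frac1\tau\,\D f(x)(S-x)\Bigr].
\end{equation}
Each set on the right is an affine image of $S$, so both the convexity and
the uniform convexity of $f(S)$ can be read off from the formula. Each of
the two inclusions takes one application of the first-order Taylor
estimate. The only other ingredients are the open mapping theorem for
linear operators and a short induction, which serves only to reach the
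constant $8$ of \cite{Uder17} in place of $4$.

Two earlier ideas are close to this approach. The inclusion $\supseteq$
comes from the familiar one-step estimate for the conditional gradient
method of Frank and Wolfe \cite{FraWol56}. Moreover, Yu.S. Ledyaev
\cite{Ledy19} obtained conditions for the convexity of nonlinear images
from criteria involving tangent and normal cones, and \eqref{eq:formula}
may be seen as a relative of the description of a closed convex set by its
tangent cones. The papers \cite{Ivan20,Ledy19} are described here on the
basis of their abstracts, and no priority over them is claimed where
results may overlap.

Section \ref{Sec:2} fixes the terminology and the linear facts needed.
Section \ref{Sec:3} contains the proof, followed by the complement on
closedness. Section \ref{Sec:4} draws a consequence of \eqref{eq:formula}
for constrained optimization.

\section{Notations and preliminaries}\label{Sec:2}

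In what follows $\X$ and $\Y$ are nonzero real Banach spaces, and
$\ball{x}{r}$ is the closed ball with center $x$ and radius $r$. The
symbols $\inte$, $\cl$, $\diam$ and ${\rm dist}$ have their usual meaning.
For an open set $U\subseteq\X$, writing $f\in\Coneone(U)$ means that $f$
has a G\^ateaux derivative $\D f$ on $U$, which is Lipschitz continuous in
the operator norm. Its least Lipschitz constant is $\lip{\D f}{U}$.
If $U$ is convex and $\ell=\lip{\D f}{U}$, integrating
$[\D f(x+tv)-\D f(x)]v$ over $t\in[0,1]$ gives the Taylor estimate
\begin{equation}\label{in:taylor}
  \|f(x+v)-f(x)-\D f(x)v\|\le\frac{\ell}{2}\|v\|^2
  \qquad\text{whenever } x,\ x+v\in U.
\end{equation}

\subsection{Uniformly convex sets}

\begin{definition}
The {\it modulus of convexity} $\delta_S(\epsilon)$ of a nonempty closed
convex set $S\subseteq\X$ is the supremum of those $\delta\ge0$ such that
$\ball{\frac{x_1+x_2}{2}}{\delta}\subseteq S$ for all $x_1,x_2\in S$ with
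$\|x_1-x_2\|=\epsilon$. For $c>0$, the class $\UC_c(\X)$ consists of the
nonempty closed convex sets with $\delta_S(\epsilon)\ge c\epsilon^2$ for
all $\epsilon\in(0,\diam S)$. The union of these classes is $\UC(\X)$.
\end{definition}

\begin{remark}\label{rem:uc}
A nonempty closed convex set $S$ belongs to $\UC_c(\X)$ iff
\begin{equation}\label{in:uc}
  \ball{\frac{x_1+x_2}{2}}{c\|x_1-x_2\|^2}\subseteq S,
  \quad\forall x_1,x_2\in S.
\end{equation}
Sufficiency is clear. For necessity, apply the definition to the points
$\frac{x_1+x_2}{2}\pm\theta\,\frac{x_1-x_2}{2}$, let $\theta\uparrow1$
and use the closedness of $S$.
\end{remark}

\subsection{Surjective linear operators}

For a bounded linear operator $\Lambda:\X\to\Y$ with adjoint $\Lambda^*$,
put
$$
  \ban(\Lambda)=\inf\{\|\Lambda^*y^*\|:\ y^*\in\Y^*,\ \|y^*\|=1\}.
$$
By the triangle inequality,
$|\ban(\Lambda_1)-\ban(\Lambda_2)|\le\|\Lambda_1-\Lambda_2\|$.
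The open mapping theorem in its dual form \cite[Theorem 4.13]{Rudi91}
states that $\Lambda$ is onto iff $\ban(\Lambda)>0$, and that, for
$\kappa>0$,
\begin{equation}\label{in:banach}
  \ban(\Lambda)>1/\kappa\quad\Longrightarrow\quad
  \forall y\in\Y\ \ \exists u\in\X:\ \ \Lambda u=y,\ \ \|u\|\le\kappa\|y\|.
\end{equation}

\begin{remark}\label{rem:reg}
Let $f$ be $\Coneone$ near $x_0$, with $\D f(x_0)$ onto. The theorem in
\cite{Uder17} is phrased through the {\it exact regularity bound}
$\reg{f}{x_0}$. This is the infimum of those $\kappa$ for which
$\dist{x}{f^{-1}(y)}\le\kappa\|y-f(x)\|$ for all $(x,y)$ near
$(x_0,f(x_0))$. By the Lyusternik-Graves theorem it equals
$1/\ban(\D f(x_0))$. To translate the hypothesis, only the trivial half
\begin{equation}\label{in:reg}
  1/\ban(\D f(x_0))\le\reg{f}{x_0}
\end{equation}
is needed. To check it, take $\kappa>\reg{f}{x_0}$ and unit vectors
$y\in\Y$, $y^*\in\Y^*$. For small $t>0$ one has $ty=f(x_0+v)-f(x_0)$ with
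some $\|v\|\le\kappa t$. Hence \eqref{in:taylor} gives
$\langle y^*,y\rangle\le\kappa\|\D f(x_0)^*y^*\|+O(t)$. Letting $t\to0$
and taking the supremum over $y$ yields $1\le\kappa\|\D f(x_0)^*y^*\|$.
\end{remark}

\section{A proof of the extended convexity principle}\label{Sec:3}

The following lemma concerns a slightly bent parabola joining two points
of a uniformly convex set.

\begin{lemma}\label{lem:parabola}
Let $S\in\UC_c(\X)$ and $k>0$ satisfy $k\diam S\le1-\sqrt{k/(4c)}$.
If $x,\ x+v\in S$ and $\|w\|\le k\|v\|^2$, then
$$
  p(t)=x+tv+t(1-t)w\in S
  \qquad\text{for } t=1,\tfrac12,\tfrac14,\dots
$$
\end{lemma}

\begin{proof}
One has $p(1)=x+v\in S$. Suppose that $p(t)\in S$. Since
$\|p(t)-x\|\ge t\|v\|(1-k\|v\|)\ge t\|v\|\sqrt{k/(4c)}$, it follows that
$$
  \left\|p(t/2)-\frac{x+p(t)}{2}\right\|=\frac{t^2}{4}\|w\|
  \le\frac{k}{4}\,t^2\|v\|^2\le c\|p(t)-x\|^2.
$$
So $p(t/2)\in S$ by \eqref{in:uc}.
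\end{proof}

The next statement is \cite[Theorem 3.2]{Uder17}, supplemented by formula
\eqref{eq:formula} and by a constant $\gamma$ that does not depend on $S$.

\begin{theorem}\label{thm:main}
Let $\Omega\subseteq\X$ be open, $f:\Omega\to\Y$, $x_0\in\Omega$ and $c>0$.
Assume that:
\begin{itemize}
\item[(i)] $f\in\Coneone(\inte\ball{x_0}{r_0})$ for some $r_0>0$;
\item[(ii)] $\D f(x_0)$ is onto;
\item[(iii)] $\reg{f}{x_0}\cdot\ell/8<c$, where
$\ell=\lip{\D f}{\inte\ball{x_0}{r_0}}$.
\end{itemize}
Then there are $\rho\in(0,r_0)$, $\tau\in(0,1)$ and $\gamma>0$ with the
following property. If $S\in\UC_c(\X)$, $S\subseteq\ball{x_0}{\rho}$ and
$f(S)$ is closed, then \eqref{eq:formula} holds and
$f(S)\in\UC_\gamma(\Y)\subseteq\UC(\Y)$.
\end{theorem}

\begin{proof}
By (ii), (iii) and \eqref{in:reg}, there is $\kappa>1/\ban(\D f(x_0))$
with $\kappa\ell/2<4c$. Fix $\tau\in\{\frac12,\frac14,\dots\}$ and $k$
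such that
$$
  \frac{\kappa\ell}{2(1-\tau)}<k<4c,
$$
and then $\rho\in(0,r_0)$ so small that
$$
  2k\rho\le1-\sqrt{k/(4c)}
  \qquad\text{and}\qquad \ban(\D f(x_0))-\ell\rho>1/\kappa.
$$
Let $S\in\UC_c(\X)$ lie in $\ball{x_0}{\rho}$. By the choice of $\rho$,
Lemma \ref{lem:parabola} applies to $S$, and \eqref{in:banach} applies to
$\D f(x)$ for every $x\in S$. Consider the affine mappings
$$
  A_x(s)=f(x)+\tau^{-1}\D f(x)(s-x),\qquad x\in S.
$$

\smallskip
\noindent{\it First part: $f(S)\subseteq A_x(S)$ for every $x\in S$.}
Let $x+v\in S$. By \eqref{in:taylor} and \eqref{in:banach}, the Taylor
remainder can be written as
$$
  f(x+v)-f(x)-\D f(x)v=(1-\tau)\D f(x)w,
  \qquad\text{with }\|w\|\le k\|v\|^2.
$$
This equality says that $f(x+v)=A_x\bigl(x+\tau v+\tau(1-\tau)w\bigr)$,
and the argument of $A_x$ lies in $S$ by Lemma \ref{lem:parabola}.

\smallskip
\noindent{\it Second part: $\bigcap_{x\in S}A_x(S)\subseteq\cl f(S)$.}
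Let $y$ lie in the intersection, put $d=\dist{y}{f(S)}$ and fix
$t\in(0,1)$. For each $x\in S$ there is $s\in S$ with
$\D f(x)(s-x)=\tau(y-f(x))$. As $x+t(s-x)\in S$ and $\|s-x\|\le2\rho$,
estimate \eqref{in:taylor} gives
$$
  d\le\|y-f(x+t(s-x))\|\le(1-t\tau)\|y-f(x)\|+2\ell\rho^2t^2.
$$
Taking the infimum over $x\in S$ yields $d\le(1-t\tau)d+2\ell\rho^2t^2$,
that is, $\tau d\le2\ell\rho^2t$. Letting $t\to0$, one finds $d=0$.

\smallskip
\noindent{\it Conclusion.}
If $f(S)$ is closed, the two parts prove \eqref{eq:formula}, so $f(S)$ is
convex. Put $\beta=\|\D f(x_0)\|+\ell\rho$ and
$\gamma=c\tau/(\kappa\beta^2)$. Given $y_1,y_2\in f(S)$ and $x\in S$,
write $y_i=A_x(s_i)$ with $s_i\in S$. Then
$\|s_1-s_2\|\ge\tau\|y_1-y_2\|/\beta$, so \eqref{in:uc} and
\eqref{in:banach} give
$$
  A_x(S)\supseteq
  \ball{\frac{y_1+y_2}{2}}{\frac{c\|s_1-s_2\|^2}{\kappa\tau}}
  \supseteq\ball{\frac{y_1+y_2}{2}}{\gamma\|y_1-y_2\|^2}.
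$$
The last ball does not depend on $x$, so it lies in $f(S)$ by
\eqref{eq:formula}. By Remark \ref{rem:uc}, $f(S)\in\UC_\gamma(\Y)$.
\end{proof}

\begin{remark}
(i) In \cite{Uder17} uniformly convex sets are, by convention, neither
singletons nor the whole space. This convention is respected. The set
$f(S)$ is bounded by \eqref{in:taylor}. If $S$ has two points, then by
\eqref{in:uc} it has an interior point, at which $\D f\ne0$, so $f$ is not
constant on $S$.

(ii) If (iii) holds with $4$ in place of $8$, one can take $\tau=1/2$ and
$k=4c$. The point used in the first part is then $x+v/2+w/4$, which lies
in $S$ directly by \eqref{in:uc}. In this case Lemma \ref{lem:parabola}
and the first restriction on $\rho$ disappear. The lemma recovers, for
small sets, the factor $2$ lost when \eqref{in:uc} is transferred to the
other points of a chord by convexity alone (compare
\cite[Appendix A]{Moli20}). For related sharp results in Hilbert spaces,
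see \cite{BalRep11,WebRei12}.

(iii) Hypotheses (ii) and (iii) enter the proof only through the
inequality $\ell<8c\,\ban(\D f(x_0))$, which involves nothing but the
derivative. The midpoint argument is also brief once the metric regularity
of $f$, with its exact bound, is granted. The saving here is that, starting
from this inequality, metric regularity need be neither established nor
used.
\end{remark}

The question of when $f(S)$ is closed is left open in
\cite[Section 3]{Uder17}. The next proposition answers it for the sets of
Theorem \ref{thm:main}. It plays no role in the proof above, and it does
use Polyak's midpoint argument, together with the theorem of Graves
\cite{Grav50} in the following form (see \cite[Section 5D]{DonRoc14}):
{\it if $\ban(\Lambda)>1/\kappa>\mu\ge0$ and $f-\Lambda$ is Lipschitz
continuous with constant $\mu$ on $\ball{a}{r}$, then
$f(\ball{a}{r})\supseteq\ball{f(a)}{(1/\kappa-\mu)r}$.}

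\begin{proposition}\label{pro:closed}
In Theorem \ref{thm:main}, $\rho$ can be chosen so that $f(S)$ is closed
for every $S\in\UC_c(\X)$ with $S\subseteq\ball{x_0}{\rho}$.
\end{proposition}

\begin{proof}
Since $\kappa\ell<8c$, one can decrease $\rho$ so that
$\eta=(1/\kappa-\ell\rho)c-\ell/8>0$. Let $z,z'\in S$ have midpoint $a$.
Applying \eqref{in:taylor} at $a$ with $v=\pm(z-z')/2$ gives
$\|\frac12(f(z)+f(z'))-f(a)\|\le\frac{\ell}{8}\|z-z'\|^2$. The theorem of
Graves on $\ball{a}{c\|z-z'\|^2}\subseteq S$, with $\Lambda=\D f(x_0)$ and
$\mu=\ell\rho$, therefore yields
$$
  \ball{\frac{f(z)+f(z')}{2}}{\eta\|z-z'\|^2}\subseteq f(S).
$$
Now suppose that $z_n\in S$ and $f(z_n)\to y\notin f(S)$. Then $y$ lies in
none of these balls, so
$$
  \eta\|z_n-z_m\|^2<\left\|y-\frac{f(z_n)+f(z_m)}{2}\right\|
  \longrightarrow0\qquad\text{as } n,m\to\infty.
$$
Thus $(z_n)$ converges to some $z\in S$, and $y=f(z)$, a contradiction.
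\end{proof}

\section{An application to optimization}\label{Sec:4}

Given $\varphi:\X\to\R$, $g:\X\to\Y$ and closed convex sets
$S\subseteq\X$, $C\subseteq\Y$, consider the problem
$$
  \min_{x\in S}\varphi(x)\quad\text{subject to}\quad g(x)\in C,
  \leqno({\mathcal P})
$$
with feasible region $R=S\cap g^{-1}(C)$. Its solvability and Lagrangian
duality are deduced from the convexity principle in
\cite[Section 4]{Uder17}. The proof above adds a test for global
optimality. For $x\in R$, let
$$
  \Delta(x)=\sup\{\D\varphi(x)(x-s):\ s\in S,\ g(x)+\D g(x)(s-x)\in C\}
$$
be the decrease available in the convex problem obtained by linearizing
$({\mathcal P})$ at $x$. For related results on the conditional gradient
method over strongly convex sets, see \cite{BaPoTr19}.

\begin{corollary}
Let $f=(\varphi,g):\X\to\R\times\Y$ satisfy the hypotheses of Theorem
\ref{thm:main}, let $\rho$ and $\tau$ be as in its proof, and let
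$S\in\UC_c(\X)$ lie in $\ball{x_0}{\rho}$. Then
$$
  \varphi(x)-\inf_R\varphi\le\Delta(x)/\tau,\quad\forall x\in R.
$$
In particular, a feasible point that solves its own linearized problem is
a global solution to $({\mathcal P})$.
\end{corollary}

\begin{proof}
Let $x,z\in R$. The first part of the proof of Theorem \ref{thm:main}
provides $s\in S$ with $\D f(x)(s-x)=\tau(f(z)-f(x))$. The second
component of this equality gives
$g(x)+\D g(x)(s-x)=(1-\tau)g(x)+\tau g(z)\in C$. The first one then gives
$\tau(\varphi(x)-\varphi(z))=\D\varphi(x)(x-s)\le\Delta(x)$.
\end{proof}

\end{document}
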